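# Combinatorial Sleeping Bandits with Adversarial Contexts and Fairness Constraints: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a combinatorial sleeping bandit with fairness constraints, a learner repeatedly plays a few of the available arms and must give every arm a prescribed share of the rounds. If the contexts are arbitrary, no fair learner can match the best fair offline schedule. The guarantees known for such constraints secure a fraction of the optimal reward that is only linear in the slack of the constraints. We determine the best possible fraction up to logarithmic factors. Suppose that availability is i.i.d. with an unknown law, and that the quotas remain feasible when multiplied by $1+\varepsilon$. We give an algorithm that, with high probability, meets every quota and earns a fraction $\Omega(\varepsilon+\Lambda^{-3}\sqrt{\varepsilon/\log T})$ of the offline optimum, up to an additive $\tilde O(\sqrt T)$ term. It needs only bandit feedback, and the contexts may be chosen by an adaptive adversary. Here $T$ is the horizon and $\Lambda=\ln(N/(\varepsilon f_{\min}))$, for $N$ arms with smallest positive quota $f_{\min}$. We also show that no algorithm guarantees more than $O(\varepsilon+\sqrt{\varepsilon/\log T})$. For polynomial horizons the optimal ratio is therefore $\tilde\Theta(\sqrt\varepsilon)$, whereas the usual virtual-queue rule attains only $O(\varepsilon)$. The main tool is a random partition of the arms that serves as an expander decomposition for all fair schedules at once.**

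***Index Terms*—Contextual Bandits, Sleeping Bandits, Fairness, Competitive Analysis, Expander Decomposition**

## I. Introduction

In a multi-armed bandit problem, a learner chooses among arms whose rewards it discovers only by playing them. Applications such as advertising and wireless scheduling add three requirements. Several arms are played together, some arms are unavailable (asleep), and each arm has been promised a minimum number of plays. Li, Liu and Ji [2] combined these requirements in one model. The paper [1] added linear contexts and proposed the algorithm CLFC, which plays the arms with the largest sum of a fairness queue and a scaled LinUCB index.

An attraction of LinUCB [3], [4] is that it needs no assumption on how contexts are generated. Fairness constraints remove this advantage. The regret analysis in [1] treats the oracle as meeting the quotas in expectation in every round, independently of the learner's queues. This is appropriate for i.i.d. contexts. When contexts change over time, however, an oracle can serve the quotas while little is at stake and exploit freely when rewards are high. The learner does not know when that will be. How much does this lack of offline information cost?

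The answer depends on the *slack* $\varepsilon$, the relative amount by which the quotas could be raised while remaining feasible. Playing greedily with probability about $\varepsilon$ earns an $\varepsilon$ fraction of the optimum. Primal-dual methods also give ratios linear in the slack. For budget constraints one can do far better, with a ratio of order $1/\log T$ however small the budget fraction [12].

We show that fairness constraints follow neither pattern. Up to a factor $O(\Lambda^3)$, the optimal worst-case competitive ratio is
$$\varepsilon+\sqrt{\varepsilon/\log T}.$$
It is attained by an algorithm that we call Contextual Learning with Exchange And Repair (CLEAR). The algorithm knows neither the reward parameters nor the availability law, which may correlate the arms arbitrarily.

The square root comes from balancing two effects. First, the slack allows the learner to take an $\varepsilon$ fraction of an arm's plays and never return them. Second, the arms that have used up this allowance can be grouped so that, within each group, a $\phi$ fraction of their plays can be borrowed and later repaid. We prove that the groups can be drawn at random so that *every* fair schedule moves only about a $\phi$ fraction of these arms' plays between groups. The learner thus obtains ratio $\phi$ within groups and $\varepsilon/\phi$ between groups, and $\phi=\sqrt\varepsilon$ balances the two.

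Section II reviews related work, and Section III formulates the problem. Section IV describes CLEAR, Section V states the guarantees, and Section VI compares CLEAR with the virtual-queue rule. Section VII concludes. Complete proofs are in the Appendix.

## II. Related Work

For stochastic contexts, constrained bandits are well understood. Liu et al. [5] obtain $\tilde O(\sqrt T)$ regret and eventually zero violation under Slater's condition. Slivkins et al. [6] handle packing and covering constraints through regression oracles. Sarkar and Sinha [7] extend the regression approach to adversarial contexts. Vanishing regret against a comparator that is feasible only over the whole horizon is impossible in general, as Mannor, Tsitsiklis and Yu showed [8].

This impossibility motivates competitive ratios. For budgets, Balseiro and Gur [9] and Balseiro, Lu and Mirrokni [10] obtain a ratio proportional to the per-round budget. For general long-term constraints, Castiglioni et al. [11] obtain the ratio $s/(1+s)$ against the best fixed strategy, where $s$ is a Slater margin. These works also allow adversarial constraints, whereas our availability process is stochastic.

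Immorlica et al. [12] and Kesselheim and Singla [13] obtain logarithmic ratios for adversarial bandits with knapsacks. They rely on a null action that keeps every constraint satisfied, and fairness constraints have no such action. To our knowledge, no ratio better than linear in the slack was known for fair sleeping bandits, even with known rewards.

Several of our tools are classical. The online packing rule is that of Awerbuch, Azar and Plotkin [14], in the fractional form of Buchbinder and Naor [15]. Recursive splitting along sparse cuts is the standard expander decomposition [16]. Using duality to make a decomposition oblivious to the traffic follows Räcke [17], and the dyadic rebuilding resembles the method of Bentley and Saxe [18]. Our converse uses the escalating rewards of [9], [12]. What is new is the reduction of fair scheduling to these tools, and the resulting square-root law.

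## III. Problem Formulation

### A. Model and Fairness Constraints

There are $N\ge2$ arms and $T$ rounds. In round $t$, the set $M_t$ of awake arms is drawn from an unknown law $P$, independently of the past. The learner plays a set $U_t\subseteq M_t$ with $|U_t|\le m$, where $m\le N$.

Arm $a$ has quota $f_a\ge0$, and a schedule is *fair* if it plays each arm $a$ at least $f_aT$ times. We assume $f\ne0$, write $f(S)=\sum_{a\in S}f_a$, and let $f_{\min}$ be the smallest positive quota.

A *rule* is a randomized map from awake sets to legal sets of arms. Its *rates* are the probabilities with which it plays the arms. The feasibility region $\mathbb C(P)\subseteq\mathbb R^N$ is the convex set of vectors that are coordinatewise at most the rates of some rule under $P$. The learner knows $T$, $f$ and a number $\varepsilon\in(0,1/4]$ such that
$$(1+\varepsilon)f\in\mathbb C(P).\tag{1}$$

### B. Contextual Information

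After seeing $M_t$ and the entire past, an adversary chooses contexts $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le1$. The learner sees the contexts of the awake arms and then plays.

Each played arm reveals a reward $r_{t,a}\in[0,1]$ with conditional mean $x_{t,a}^\top\theta_a$. The vector $\theta_a$ is unknown and satisfies $\|\theta_a\|\le1$. With known weights $\omega_a\in[0,1]$, put $\mu_{t,a}=\omega_ax_{t,a}^\top\theta_a\in[0,1]$.

### C. Competitive Ratio

Let $\mathrm{ALG}=\sum_t\sum_{a\in U_t}\mu_{t,a}$. Let $\mathrm{OPT}$ be the largest value of the same sum over fair schedules, chosen in hindsight for the realized awake sets and contexts. It is zero if no fair schedule exists. An algorithm has *competitive ratio* $\rho$ with additive term $\Delta$ if
$$\mathrm{ALG}\ge\rho\,\mathrm{OPT}-\Delta .$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Table I lists the parameters of the algorithm.

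**TABLE I: Notations**

| Notation | Description |
|---|---|
| $L=\lceil\log_2T\rceil$ | Number of reward classes |
| $K=2^h$ | Number of blocks: the least power of two that is at least $\sqrt{L/\varepsilon}$ |
| $R=\lceil\log_2(mK/f_{\min})\rceil$ | Number of exchange modules per time scale |
| $n_0$ | Warm-up length: an integer in $[\varepsilon T/200,\varepsilon T/100]$ such that $K$ divides $T-n_0$ |
| $T'=T-n_0,\ n=T'/K$ | Lengths of the main phase and of one block |
| $\beta_b=\lceil\varepsilon f_bT/(10L)\rceil$ | Budget of arm $b$ in each class |

## IV. CLEAR: Online Learning Algorithm

CLEAR starts from a rule that serves the quotas and ignores rewards. Several modules propose changes to this rule, and one proposal is played at random. Every module updates its state in every round, whether or not its proposal is played.

**Indices and classes.** Let $A_{t,a}$ be the identity plus the sum of $x_{s,a}x_{s,a}^\top$ over the earlier plays of $a$. Let $\hat\theta_{t,a}$ be the corresponding ridge estimate. The index $u_{t,a}$ is $\omega_a$ times the projection onto $[0,1]$ of
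$$\hat\theta_{t,a}^\top x_{t,a}+\alpha\|x_{t,a}\|_{A_{t,a}^{-1}},\qquad \alpha=1+\sqrt{d\ln(1+T)+2\ln(NT^2)}.$$
If $2^{-j}<u_{t,a}\le2^{1-j}$ with $1\le j\le L$, then arm $a$ has *class* $j$ and *value* $v_{t,a}=2^{-j}$ in round $t$. Otherwise its value is zero. Thus $v_{t,a}\le u_{t,a}\le2v_{t,a}+1/T$.

**Warm-up and base rule.** A *priority rule* fixes an ordering of the arms and plays the first $m$ awake arms, or all of them if there are fewer. In the first $n_0$ rounds, CLEAR plays greedily by index.

Let $\hat P$ be the empirical law of the awake sets in these rounds, and let $\hat{\mathbb C}=\mathbb C(\hat P)$. With high probability $(1+\varepsilon/2)f\in\hat{\mathbb C}$. If this fails, the algorithm may play arbitrarily.

By Lemma 1 below, some mixture of priority rules has $\hat P$-rates $q\ge f$. The *base rule* applies this mixture and then keeps each selected arm $a$ independently with probability $f_a/q_a$, taken as zero if $f_a=0$. Its $\hat P$-rates equal $f$. In every later round, CLEAR draws a base set $B_t\subseteq M_t$ from this rule with fresh randomness.

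**The exchange network.** A *scenario* $\sigma=(M,B)$ consists of an awake set and a base set. It has $m$ *seats*: one labelled $b$ for each $b\in B$, and $m-|B|$ empty seats labelled $0$. Its *candidates* are the arms of $M\setminus B$. Any matching of seats to candidates turns $B$ into another legal set, by putting each matched candidate in its seat.

Let $\hat\pi$ be the law of the scenario under $\hat P$ and the base rule. We build a network on the vertices $\{0,1,\dots,N\}$ as follows.

- For each scenario with $\hat\pi(\sigma)>0$, every seat and every candidate is a *resource* of capacity $\hat\pi(\sigma)$.
- Every seat–candidate pair of such a scenario is a *link* from the seat's label to the candidate. The link uses those two resources.
- Every arm $a$ has a free link $a\to0$, which uses no resource.

A flow $F$ is a nonnegative weighting of the links, and it is *admissible* if it respects all capacities. Write $\mathrm{net}(F)_a$ for inflow minus outflow at arm $a$.

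**Lemma 1.** *(a) For any law $P'$, every $q\in\mathbb C(P')$ is dominated by the $P'$-rates of a mixture of priority rules. (b) If $F$ is admissible, then $f+\mathrm{net}(F)\in\hat{\mathbb C}$.*

Let $E$ be a nonempty set of arms with positive quotas. A *traffic matrix* on $E$ is a matrix $Y\in\mathbb R_+^{E\times E}$ with zero diagonal that has two properties. Each row sum equals the corresponding column sum. Moreover, one admissible flow carries $Y(b,b')$ units along paths from $b$ to $b'$ for all pairs simultaneously.

For a partition $\Pi$ of $E$, let $\mathrm{cross}(Y,\Pi)$ be the total traffic between different parts. Call $\Pi$ *flexible* if $f+\eta\in\hat{\mathbb C}$ for every vector $\eta$ that is supported on $E$, sums to zero on each part, and satisfies $|\eta_b|\le f_b/K$.

**Lemma 2.** *There is a distribution $\nu_E$ on flexible partitions of $E$ such that every traffic matrix $Y$ on $E$ satisfies*
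$$\mathbb E_{\Pi\sim\nu_E}\,\mathrm{cross}(Y,\Pi)\le f(E)\log_2N/K .$$

We also need the following standard fact.

**Lemma 3** ([14], [15])**.** *Suppose that resources have positive capacities and that columns arrive online, each a nonempty set of at most $k$ resources. Each column receives an irrevocable nonnegative weight on arrival. The total weight using a resource may not exceed its capacity. There is a deterministic rule whose total weight is at least $1/(2\ln(k+1))$ times the offline maximum.*

**Budget module.** This module spends the slack. In each round it proposes a maximum-value matching of seats to candidates of positive value, subject to one restriction. Once it has given the seat of arm $b$ to class-$j$ candidates $\beta_b$ times, the pair $(b,j)$ is *exhausted* and may not be used again. Empty seats are unrestricted.

**Exchange modules.** These modules borrow from exhausted arms. Divide the main phase into blocks $1,\dots,K$ of $n$ rounds each. For each scale $s\in\{0,\dots,h-1\}$, tile the blocks by *dyadic intervals* of $2^s$ blocks. Write $|I|$ for the number of rounds in an interval $I$.

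Suppose that $(b,j)$ becomes exhausted in block $i$. Partition the blocks $i+1,\dots,K-1$ into maximal dyadic intervals, of which there are at most $2h$. For each such interval $I$, put $b$ in the set $E(j,I)$. This set is known when $I$ begins. If it is nonempty, then $I$ omits block $K$, so another interval of the same scale follows it.

There is one exchange module for each residue $r$ modulo $R$ and each scale $s$. During an interval $I$ of scale $s$, it *serves* the pair $(j,I)$, where $j$ is the smallest class congruent to $r$ with $E=E(j,I)\neq\emptyset$. If there is no such class, it proposes $B_t$ unchanged.

To serve $(j,I)$, the module runs one copy of the rule in Lemma 3 for every $\Pi$ in the support of $\nu_E$. A column in round $t$ consists of:

- an arm $b\in B_t\cap E$;
- a class-$j$ candidate $a$;
- a simple path of links, possibly empty, from $a$ to an arm $b'$ in the same part of $\Pi$ as $b$.

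All such columns are presented in an arbitrary order. Each uses at most $2N+4$ resources:

- the seat of $b$ and the candidate $a$ in round $t$, each of capacity $1$;
- resources $\mathrm{out}(b)$ and $\mathrm{in}(b')$, of capacities $f_b|I|/K$ and $f_{b'}|I|/K$;
- the network resources on the path, with their capacities multiplied by $|I|$.

The weights assigned in round $t$ form a fractional matching of seats to candidates. The module draws $\Pi\sim\nu_E$ afresh, and proposes a random matching whose marginals are that copy's weights.

**Repair.** Let $z\in\mathbb R^N$ be the change in plays proposed by an exchange module during $I$. That is, $z$ is the weighted sum of $e_a-e_b$ over all columns, averaged over $\Pi\sim\nu_E$. We will show that
$$f-\frac{z}{2|I|}\in\hat{\mathbb C}.\tag{2}$$
During the next interval of the same scale, the module's *repair rule* is a mixture of priority rules whose $\hat P$-rates dominate the vector in (2). In the first interval its target is $f$.

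**Algorithm 1: CLEAR**

1. Play greedily for $n_0$ rounds. Build the base rule and the exchange network.
2. In each later round, observe $M_t$ and the contexts, draw $B_t$, and update all modules.
3. With probability $\varepsilon/100$, play greedily. Otherwise roll a fair die and play:
   - on 1, a fixed mixture of priority rules with $\hat P$-rates at least $(1+\varepsilon/2)f$;
   - on 2, the base set $B_t$;
   - on 3, the proposal of the budget module;
   - on 4, the proposal of a uniformly random exchange module;
   - on 5 or 6, the repair rule of a uniformly random exchange module.
4. After every round, update the estimates of the played arms.

**Remark.** Lemma 2 uses exact sparse cuts, and we make no claim of polynomial running time.

## V. Theoretical Results

Theorems 1 and 2 assume (1) and, for a sufficiently large absolute constant $C_0$,
$$\frac{T}{\ln T}\ge\frac{C_0N^2}{\varepsilon^3f_{\min}^2}.\tag{3}$$

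### A. Fairness Constraint Satisfaction

**Theorem 1.** *Against every adversary, with probability at least $1-1/T$, CLEAR plays every arm $a$ at least $f_aT$ times.*

*Proof sketch.* The paths reserved by an exchange module, together with the flexibility of its partitions, imply (2). Repair is played twice as often as exchange, so the two cancel. The first face of the die pays for the budgets, the greedy rounds and the sampling error. See Appendix C.

### B. Lower Bound on Reward

**Theorem 2.** *There is an absolute constant $c>0$ such that, against every adversary, with probability at least $1-1/T$, CLEAR satisfies*
$$\mathrm{ALG}\ge c\left(\varepsilon+\frac1{\Lambda^3}\sqrt{\frac{\varepsilon}{\ln T}}\right)\mathrm{OPT}-O\!\left(N^3\sqrt T+d\sqrt{mNT}\,\ln T\right),$$
*where $\Lambda=\ln(N/(\varepsilon f_{\min}))$.*

*Proof sketch.* A fair schedule differs from the base sets by what is nearly a circulation in the exchange network. Cutting its cycles at the profitable swaps gives a traffic matrix. Segments that end in the part where they began give a feasible solution of the module's packing problem, after scaling by $1/(2K)$. By Lemma 2, the remaining segments can be charged to reward already collected by the budget module. See Appendix D.

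### C. Optimality of the Ratio

The *shortfall* of a schedule is $\sum_a(f_aT-\text{number of plays of }a)^+$.

**Theorem 3.** *Let $\varepsilon\in(0,1/4]$, let $1\le J\le1/\varepsilon$ be an integer, and let $N=\lceil\sqrt{J/\varepsilon}\rceil$ and $T\ge2N/\varepsilon$. Take $m=d=1$, $\theta_a=\omega_a=1$ and $f_a=1/((1+\varepsilon)N)$, with all arms always awake. Suppose that an algorithm, which may know all of this, has expected shortfall at most $\Delta$ and satisfies $\mathbb E\,\mathrm{ALG}\ge\rho\,\mathrm{OPT}-\Delta$ on every fixed context sequence. Then*
$$\rho\le6\sqrt{\varepsilon/J}+2^{J+2}N\Delta/T .$$

**Remark.** Let $T\ge\varepsilon^{-16}$, $\Delta=T^{3/4}$ and $J=\min\{\lfloor1/\varepsilon\rfloor,\lfloor\frac18\log_2T\rfloor\}$. Since $N\le1.5/\varepsilon$, the last term is at most $6\varepsilon$. Hence
$$\rho=O\big(\varepsilon+\sqrt{\varepsilon/\ln T}\big).$$
On these instances $\Lambda=O(\ln(1/\varepsilon))$. Once $T$ exceeds an absolute constant, (3) holds and the additive term in Theorem 2 is below $T^{3/4}$. The ratio of CLEAR is therefore optimal in the worst case up to a factor $O(\Lambda^3)$, which does not depend on $T$.

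## VI. Performance Comparison

We show that the virtual-queue rule does not attain the square root, even with exact means. This rule maximizes $\sum_{a\in U_t}(Q_{t,a}+V\mu_{t,a})$ and updates $Q_{t+1,a}=(Q_{t,a}+f_a-\mathbf 1\{a\in U_t\})^+$, starting from zero. Take two arms that are always awake, $m=1$ and $f=(1/(1+\varepsilon),0)$. Let arm 1 always have mean zero, and let $T=\lceil\varepsilon^{-16}\rceil$.

Suppose first that arm 2 always has mean one and that $V\ge1$. Arm 1 is played only when $Q_{t,1}\ge V$, so the final shortfall is at least $\min\{V-1,f_1T\}$. Keeping the shortfall below $T^{3/4}$ therefore requires $V\le T^{3/4}+1$.

Now let arm 2 have mean one in the first $k=\lfloor\varepsilon T/(1+\varepsilon)\rfloor$ rounds and zero afterwards, so that $\mathrm{OPT}=k$. Since $Q_{t,1}\le V+1$, arm 1 takes at least $f_1k-V-1$ of these rounds. Hence
$$\mathrm{ALG}\le\varepsilon k+V+1=O(\varepsilon)\,\mathrm{OPT}.$$
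On the same instance, as $\varepsilon\to0$, CLEAR is fair and earns $\Omega(\sqrt\varepsilon/\ln^{3.5}(1/\varepsilon))\,\mathrm{OPT}$ with high probability.

## VII. Conclusions

With arbitrary contexts, a fair learner can secure a fraction $\varepsilon+\sqrt{\varepsilon/\log T}$ of the offline optimum, up to logarithms in $N$, $1/\varepsilon$ and $1/f_{\min}$. In the worst case it can secure no more. Bandit feedback and an unknown availability law affect only the additive term and the minimum horizon. It remains to remove the factor $\Lambda^3$, to give an efficient implementation, and to decide whether the same law holds for general long-term constraints.

## VIII. Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) The vectors dominated by mixtures of priority rules form a closed, convex, downward-closed set. If $q$ were outside it, some $\lambda\ge0$ would strictly separate $q$ from it. But ordering the arms by decreasing $\lambda_a$ maximizes $\sum_{a\in U}\lambda_a$ for every awake set. This contradicts $q\in\mathbb C(P')$.

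(b) In scenario $\sigma$, the link weights divided by $\hat\pi(\sigma)$ form a fractional bipartite matching, which is a mixture of matchings. Apply this mixture to the base set. The rate of arm $a$ becomes $f_a$ plus its inflow minus its outflow on non-free links. This is at least $f_a+\mathrm{net}(F)_a$. □

*Proof of Lemma 2.* The traffic matrices form a compact convex set, and $\mathrm{cross}(Y,\Pi)$ is linear in $Y$. By the minimax theorem, it suffices to find one flexible partition satisfying the bound for each fixed $Y$.

Start with the single part $E$. Split a part $C$ into $S$ and $C\setminus S$ whenever
$$Y(S,C\setminus S)+Y(C\setminus S,S)<\frac2K\min\{f(S),f(C\setminus S)\}.\tag{4}$$
Consider the potential $\sum_Cf(C)\log_2(f(E)/f(C))$. It starts at zero and never exceeds $f(E)\log_2N$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so a split raises the potential by at least $2\min\{f(S),f(C\setminus S)\}$. The final partition $\Pi$ therefore has $\mathrm{cross}(Y,\Pi)\le f(E)\log_2N/K$.

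To check flexibility, let $\eta$ be as in the definition and let $S\subseteq E$. No split of a final part satisfies (4), so
$$\sum_{b\in S}\eta_b\le\frac1K\sum_{C\in\Pi}\min\{f(C\cap S),f(C\setminus S)\}\le\frac{Y(S,E\setminus S)+Y(E\setminus S,S)}2 .$$
The right side equals $Y(E\setminus S,S)$, because row and column sums agree.

Gale's theorem [19] states that a zero-sum demand can be met within given arc capacities if no vertex set demands more than the capacity entering it. Hence some $Y'$ with $0\le Y'\le Y$ has net inflow $\eta$. Scaling down the paths that carry $Y$ gives an admissible flow $F$ with $\mathrm{net}(F)=\eta$. Lemma 1(b) now gives $f+\eta\in\hat{\mathbb C}$. □

*Proof of Lemma 3.* Put $\gamma=\ln(k+1)$. Give a resource with load $y$ and capacity $\kappa$ the price $(e^{\gamma y/\kappa}-1)/k$. Raise the weight of the arriving column while its total price is below one. A full resource has price one, so no capacity is exceeded.

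While a weight is raised, the sum of capacity times price over all resources grows at rate at most $2\gamma$. At the end, every column has total price at least one. By weak duality, that sum is then at least the offline maximum. □

### B. Concentration

Put $\delta=C_1N\sqrt{\ln T/(\varepsilon T)}$ for a large absolute constant $C_1$. By (3), choosing $C_0$ large makes $\delta/(\varepsilon f_{\min})$ smaller than any desired constant. Condition (3) also ensures that $n_0$ exists, that $N,K\le T$, and that $f_{\min}n\ge\sqrt T$.

For the analysis, draw base sets $B_t$ for the warm-up rounds too, and let $\sigma_t=(M_t,B_t)$. For weights $D(b,a)\in[0,1]$, let $g_D(\sigma)$ be the maximum weight of a matching of seats to candidates in $\sigma$.

**Lemma 4.** *With probability at least $1-1/(2T)$, the following statements hold.*

*(a) The rates of every priority rule under $P$ and $\hat P$ differ by at most $\delta$ in each coordinate, and $(1+\varepsilon/2)f\in\hat{\mathbb C}$.*

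*(b) Each arm $b$ belongs to $B_t$ in at most $(f_b+2\delta)T$ rounds overall, in at least $f_bT'-2\delta T$ rounds of the main phase, and in at most $2f_bn$ rounds of each block.*

*(c) For every $D$, we have $\sum_{t\le T}g_D(\sigma_t)\le T\,\mathbb E_{\hat\pi}g_D+3m\delta T$.*

*Proof.* Consider two families of $[0,1]$-valued functions of $M$. The first consists of the indicators that a given priority rule selects a given arm. The second consists of the functions $g_D(M,B)/m$, where $B$ is the output of a given priority rule intersected with a given set of arms, and the entries of $D$ are multiples of $1/T$.

These families contain $\exp(O(N^2\ln T))$ functions. By Hoeffding's inequality, with probability at least $1-1/(4T)$, all of them have $P$-means and $\hat P$-means within $\delta$ of each other. Together with (1), Lemma 1(a) and $\delta\le\varepsilon f_{\min}/2$, this gives (a).

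Condition on warm-up awake sets with this property. The scenarios $\sigma_t$ are then independent. Those of the warm-up have average law $\hat\pi$. For the later ones, the means of $\mathbf 1\{b\in B_t\}$ and of $g_D/m$ are within $\delta$ of their $\hat\pi$-means.

Hoeffding's inequality now gives the first two bounds in (b). It also gives (c) on the grid, with $2m\delta T$ in place of $3m\delta T$. Rounding $D$ changes $g_D$ by at most $m/T$, which proves (c).

The block bound follows from the multiplicative Chernoff inequality, since the mean is at most $1.5f_bn$ and $f_bn\ge\sqrt T$. Arms with $f_b=0$ never belong to a base set. □

### C. Proof of Theorem 1

We first verify (2). Fix an interval $I$ and one partition $\Pi$. Let $z_\Pi$ be the change proposed by its copy of the packing rule, with column weights $w$. Then
$$-z_\Pi=\sum w\,(e_{b'}-e_a)+\sum w\,(e_b-e_{b'}).$$
The first sum is $\mathrm{net}(F)$, where $F$ is the flow on the reserved paths. The flow $F/|I|$ is admissible, so $f+\mathrm{net}(F)/|I|\in\hat{\mathbb C}$ by Lemma 1(b).

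Call the second sum $\eta$. It sums to zero on every part of $\Pi$. The in- and out-resources give $|\eta_b|\le f_b|I|/K$, so $f+\eta/|I|\in\hat{\mathbb C}$ by flexibility. Averaging these two points, and then averaging over $\Pi$, proves (2).

Now fix an arm $a$ with $f_a>0$, and work on the event of Lemma 4. Let $Z$ be the sum of $z_a$ over all intervals, averaged over the $Rh$ exchange modules. For each face of the die, sum over the main phase the probability that this face plays $a$, given the history, $M_t$, the contexts and $B_t$. Up to $O(\delta T)$, these sums are at least the following.

| Face | Lower bound |
|---|---|
| 1 | $(1+\varepsilon/2)f_aT'$ |
| 2 | $f_aT'$ |
| 3 | $f_aT'-L\beta_a$ |
| 4 | $f_aT'+Z$ |
| 5 and 6, each | $f_aT'-Z/2$ |

For faces 2–4, this follows from Lemma 4(b). The mixtures used on faces 1, 5 and 6 are determined before $M_t$ is drawn. Their bounds follow from Lemma 4(a) and Azuma's inequality, since every interval with $z\ne0$ has a successor.

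A further application of Azuma's inequality passes to the realized plays. All these applications, over all arms, fail with total probability at most $1/(2T)$. Since $T'\ge(1-\varepsilon/100)T$ and $L\beta_a\le\varepsilon f_aT/10+L$, the number of plays of $a$ is at least
$$\left[\Big(1-\frac\varepsilon{100}\Big)^2\Big(1+\frac\varepsilon{12}\Big)-\frac\varepsilon{60}\right]f_aT-O(\delta T)\ge\Big(1+\frac\varepsilon{25}\Big)f_aT-O(\delta T).$$
For large $C_0$, this is at least $f_aT$. □

### D. Proof of Theorem 2

Work on the event of Lemma 4, and fix a fair schedule $(U_t^*)$ attaining OPT. If there is none, the claim is trivial. Steps 1–3 below are deterministic, so they apply to adaptive contexts.

Define three totals over the main phase:

- $G_B$ is the total value of the base sets.
- $G_0$ is the total value of the candidates matched by the budget module.
- $G_X=\sum2^{-j}G(j,I)$, summed over served pairs, where $G(j,I)$ is the total column weight averaged over $\Pi$.

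Let $\Psi=T\sum2^{-j}f_b$, summed over all pairs $(b,j)$ that are ever exhausted. Each such pair contributes $2^{-j}\beta_b$ to $G_0$. Therefore
$$\Psi\le(10L/\varepsilon)\,G_0\le10K^2G_0.\tag{5}$$

*1) The oracle as a circulation.* In each round $t\le T$, match the arms of $U_t^*\setminus B_t$ to distinct seats that are not held by arms of $U_t^*$. This is possible because $|U_t^*|\le m$. For each matched pair, draw a *swap arc* from the seat's label to the arm.

By fairness and Lemma 4(b), out-degree exceeds in-degree by at most $2\delta T$ at each arm. Balance the degrees by adding free arcs $a\to0$ and at most $2N\delta T$ *dummy arcs* $0\to a$. Decompose the resulting Eulerian multigraph into simple cycles.

Let $X^*(b,a)$ count the swap arcs from $b$ to $a$. Let $\mathcal X$ be the set of matrices obtained from admissible flows by adding up parallel non-free links. Since $\max_{X\in\mathcal X}\langle D,X\rangle=\mathbb E_{\hat\pi}g_D$, Lemma 4(c) gives
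$$\max_D\min_{X\in\mathcal X}\langle D,X^*-TX\rangle\le3m\delta T .$$
By the minimax theorem, some $X\in\mathcal X$ satisfies $\|(X^*-TX)^+\|_1\le3m\delta T$.

Give weight zero to every cycle containing a dummy arc. Give every other cycle the minimum of $1$ and the ratios $TX(b,a)/X^*(b,a)$ over its swap arcs. Each arc inherits the weight of its cycle.

The weighted cycles use each pair $(b,a)$ at most $TX(b,a)$ times. Split each arc among the parallel links in proportion to the flow defining $X$. The weighted cycles then use at most $T$ times the capacity of each network resource.

The sum of one minus the weight, over all cycles, is at most $2N\delta T+3m\delta T$. A simple cycle has at most $N+1$ arcs. Hence the total weight removed from swap arcs is
$$O(N^2\delta T).\tag{6}$$

*2) One served pair.* Fix a served pair $(j,I)$, and put $E=E(j,I)$. Mark the swap arcs from rounds of $I$ whose tail is in $E$ and whose head has class $j$. Let $W(j,I)$ be their total weight.

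Cut every cycle that contains a marked arc at the tails of its marked arcs. Each resulting segment begins with a marked arc $b\to a$. It continues along a simple path from $a$ to the tail $b'$ of the next marked arc, where possibly $b'=b$.

For $b\ne b'$, let $TY(b,b')$ be the total weight of segments from $b$ to $b'$. Row and column sums agree, because the segments form cycles. By Step 1, $Y$ is a traffic matrix on $E$. Lemma 2 shows that the segments joining different parts have expected weight at most $Tf(E)\log_2N/K$.

For a fixed $\Pi$, every other segment defines a column of the module's packing problem, or a mixture of columns after splitting among links. Scale their weights by $1/(2K)$. The result is feasible, for three reasons.

- The swap arcs of a round form a matching, so the unit capacities hold.
- The marked arcs with tail $b$ have total weight at most $2f_b|I|$ by Lemma 4(b). The segments ending at $b$ have the same total weight. Thus the out- and in-capacities hold.
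- A network resource of scenario $\sigma$ carries at most $T\hat\pi(\sigma)/(2K)$. This is at most $|I|\hat\pi(\sigma)$, because $|I|\ge n\ge T/(2K)$.

Apply Lemma 3 and average over $\Pi$ to obtain
$$W(j,I)\le4K\ln(2N+5)\,G(j,I)+\frac{T\log_2N}{K}\,f(E(j,I)).\tag{7}$$

*3) Accounting.* Let $V^*$ be the total value of the oracle's plays in the main phase. Its plays inside base sets contribute at most $G_B$. Every other play of positive value is a swap arc $b\to a$, in some round $t$ and with some class $j$. There are four cases.

*Case 1: $b=0$, or $(b,j)$ is not exhausted before round $t$.* In each round, these arcs form a matching available to the budget module. Their total value is at most $G_0$.

*Case 2: $(b,j)$ is already exhausted, and $t$ lies in the block of exhaustion or in block $K$.* By Lemma 4(b), each exhausted pair has at most $4f_bn\le4f_bT/K$ such arcs. Their total value is at most $4\Psi/K$.

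In the remaining cases, $t$ lies in a unique interval $I$ with $b\in E(j,I)$.

*Case 3: $(j,I)$ is not served.* Then some pair $(b',j')$ with $j'\le j-R$ is exhausted. Therefore
$$\Psi\ge T\,2^{R-j}f_{\min}\ge mKT\,2^{-j}.$$
There are at most $mT$ swap arcs, so this case contributes at most $\Psi/K$.

*Case 4: $(j,I)$ is served.* The arc is then marked in Step 2. Multiply (7) by $2^{-j}$ and sum over served pairs. Each exhausted pair is assigned to at most $2h$ intervals. Together with (6), this bounds the total value in this case by
$$4K\ln(2N+5)\,G_X+2h\log_2N\cdot\Psi/K+O(N^2\delta T).$$

Adding the four cases and using (5) gives
$$V^*\le O(KRh\ln N)\left(G_B+G_0+\frac{G_X}{Rh}\right)+O(N^2\delta T).\tag{8}$$

*4) From values to rewards.* Let $H^*=\sum_t\sum_{a\in U_t^*}u_{t,a}$. Let $H$ be the sum over rounds of the expected total index played by CLEAR, given the history, the awake set, the contexts and the current base set.

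The greedy rounds give $H\ge\varepsilon H^*/100$. In the warm-up, CLEAR collects at least as much total index as the oracle. In the main phase, faces 2–4 of the die contribute at least $(G_B+G_0+G_X/(Rh))/7$ to $H$. Since $u_{t,a}\le2v_{t,a}+1/T$, inequality (8) yields
$$H\ge\Omega\!\left(\varepsilon+\frac1{KRh\ln N}\right)H^*-O\!\left(\frac{N^2\delta T}K\right).\tag{9}$$

The last term is $O(N^3\sqrt T)$. If $L\le1/\varepsilon$, then $R$, $h$ and $\ln N$ are all $O(\Lambda)$, and $1/K\ge\frac12\sqrt{\varepsilon/L}$. If $L>1/\varepsilon$, then $\sqrt{\varepsilon/L}<\varepsilon$. In both cases the coefficient in (9) is at least the claimed ratio.

By Azuma's inequality, with probability at least $1-T^{-2}$, the total index actually played is at least $H-O(m\sqrt{T\ln T})$.

By Theorem 2 of [4], with probability at least $1-T^{-2}$, we have $\|\hat\theta_{t,a}-\theta_a\|_{A_{t,a}}\le\alpha$ for all $t$ and $a$. On that event,
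$$0\le u_{t,a}-\mu_{t,a}\le2\alpha\|x_{t,a}\|_{A_{t,a}^{-1}},$$
and in particular $H^*\ge\mathrm{OPT}$.

By Lemma 11 of [4], the sum of $\|x_{t,a}\|^2_{A_{t,a}^{-1}}$ over the plays of any one arm is at most $2d\ln(1+T)$. The Cauchy–Schwarz inequality gives
$$\sum_t\sum_{a\in U_t}(u_{t,a}-\mu_{t,a})\le2\alpha\sqrt{2mNTd\ln(1+T)}=O\big(d\sqrt{mNT}\,\ln T\big).$$
Combining these bounds with (9) proves the theorem. □

### E. Proof of Theorem 3

Let $\tau=\lfloor T/N\rfloor$. The condition $T\ge2N/\varepsilon$ gives $\tau\ge f_aT\ge0.8\,T/N$. Divide the last $N\tau$ rounds into $N$ periods of length $\tau$. Since $J\le N$, we may call the last $J$ of them the *final periods*.

For an arm $a$ and $1\le k\le J$, define the sequence $(a,k)$ as follows. For $i\le k$, arm $a$ has context $2^{i-J}$ throughout the $i$th final period. All other contexts are zero, and rewards equal contexts. Giving each arm one period, with the $k$th final period going to $a$, shows that $\mathrm{OPT}\ge2^{k-J}\tau$.

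Let $Q_b$ be the unmet quota of arm $b$ when the final periods begin, and let $Q=\sum_bQ_b$. The joint law of the $Q_b$ is the same for all the sequences. If $S$ denotes the final shortfall, then
$$J\tau-\varepsilon T\le Q\le J\tau+S .$$
The other arms take at least $Q-Q_a-S$ rounds of the final periods. Hence arm $a$ is played there at most $\varepsilon T+Q_a+S$ times.

Let $n_i$ be the expected number of plays of $a$ in the $i$th final period of $(a,J)$, averaged over $a$. Then
$$\sum_{i=1}^Jn_i\le\varepsilon T+J\tau/N+2\Delta.\tag{10}$$

The sequences $(a,k)$ and $(a,J)$ agree through the $k$th final period. Averaging the reward guarantee over $a$ therefore gives
$$\sum_{i\le k}2^{i-k}n_i\ge\rho\tau-2^{J-k}\Delta .$$
Summing over $k$ yields $2\sum_in_i\ge J\rho\tau-2^J\Delta$. With (10), this gives
$$\rho\le\frac{2\varepsilon T}{J\tau}+\frac2N+\frac{(4+2^J)\Delta}{J\tau}.$$
Finally, $\tau\ge0.8\,T/N$ and $\sqrt{J/\varepsilon}\le N\le1.5\sqrt{J/\varepsilon}$ imply the stated bound. □
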